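# Resampling as a Source of Exploration: Regret of Bootstrapped Least Squares in Linear Bandits and Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular way to explore is to refit a model to a bootstrap resample of the history, regularize it towards a random prior draw, and act greedily. Regret guarantees for exploration by resampling observations have so far required finitely many unrelated arms or states. We prove such guarantees under linear function approximation, without pseudo-observations or noise added to the rewards. In a $d$-dimensional linear bandit, Poisson resampling at a rate of about $1/d$ has regret $\tilde O(d^{3/2}\sqrt T)$, which matches linear Thompson sampling. An ensemble of $\tilde O(d)$ models whose weights are never redrawn has regret $\tilde O(d^{5/2}\sqrt T)$, and bootstrapped value iteration has square-root regret in linear Markov decision processes. The resampling rate cannot be increased by more than logarithmic factors. Above a rate of order $\log(T)/d$, and in particular for the ordinary bootstrap, every choice of ridge penalty and prior scale incurs regret $\Omega(T^{2/3})$.

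## 1 Introduction

The bootstrap is a widely used exploration heuristic in sequential decision making. It only requires a routine that fits a model to weighted data, so it applies where confidence sets and posterior distributions are unavailable. The online bootstrap of [EK14] and the bootstrapped DQN of [OBPV16] both maintain several models, give each one its own random weights on the observations, and follow a randomly selected model.

Resampling alone is insufficient. If the first rewards of a good action happen to be poor, then so is every resample, and the regret can be linear [KSV+19]. The remedy of [OAC18] gives each model its own random prior. For linear predictors, this leads to the estimate

$$
\theta(w,\xi)=\arg\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^n w_i\,(y_i-x_i^\top\theta)^2+\lambda\,|\theta-\xi|^2, \tag{1}
$$

with random weights $w_i\ge0$ and a Gaussian vector $\xi$. To our knowledge, it has remained open whether acting greedily on a bootstrapped fit such as (1) gives sublinear regret in linear bandits. The available theory replaces the weights by additive noise on the rewards. This makes the estimate linear in the injected randomness, whereas in (1) the same weights enter both the responses and the inverted Gram matrix.

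We settle the question for independent $\mathrm{Poisson}(p)$ weights, which amount to drawing about $pn$ observations with replacement. The answer depends on $p$. For $p$ of order $1/d$, up to a logarithm, the method attains the regret rate of linear Thompson sampling. For $p$ above a multiple of $\log(T)/d$, no tuning gives square-root regret.

Section 2 introduces the model and the algorithms. Section 3 contains the upper bounds and Section 4 the lower bound. Section 5 lists limitations and open questions. All proofs are in the appendices.

### 1.1 Related Work

Bootstrapped exploration was proposed in [EK14, OV15] and extended to deep reinforcement learning in [OBPV16, OAC18]. Regret bounds are known for the bootstrap with pseudo-rewards [KSV+19], for Dirichlet weights [RH20], and for the multiplier bootstrap with pseudo-rewards [WWKS23]. All of these bounds concern multi-armed bandits. Both [KSV+19] and [WWKS23] apply their methods to structured problems, but only experimentally. The Bayesian bootstrap is analyzed for tabular Markov decision processes in [TBM+22].

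In linear bandits, Thompson sampling has regret $\tilde O(d^{3/2}\sqrt T)$ when its variance is inflated by a factor of about $d$ [AG13, AL17], and this inflation is necessary [HB20]. Related guarantees hold for perturbed rewards [KSGB19] and for the residual bootstrap [WWLC22], which both leave the Gram matrix untouched. For ensembles with persistent additive noise, [JLS24] obtain regret $\tilde O(d^{5/2}\sqrt T)$. This is improved to $\tilde O(d^{3/2}\sqrt T)$ for Gaussian noise in [AJS26], by showing that a constant fraction of the members is optimistic in every direction. We use the same strategy for our ensemble. The minimax rate $\tilde O(d\sqrt T)$ is attained by optimism [APS11] and by specially designed randomized methods, see [ERS26].

For linear Markov decision processes [JYWJ20], randomized value iteration with additive Gaussian noise is analyzed in [ZBB+20, ICN+21]. We take from [ICN+21] the device of maximizing over several independent fits.

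### 1.2 Notation

We write $|v|$ for the Euclidean norm and $\|v\|_A^2=v^\top Av$ for a positive semi-definite matrix $A$. For a real random variable, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides logarithmic factors. Throughout, $L$ is an integer with $L\ge\log(8dT)$.

## 2 Exploring with Bootstrapped Least Squares

### 2.1 Greedy Play with a Random Parameter

In round $t=1,\dots,T$, the learner is shown an action set $\mathcal A_t$, selects $x_t\in\mathcal A_t$, and observes $y_t=x_t^\top\theta_*+\eta_t$.

**Assumption 2.1.**

(a) Each $\mathcal A_t$ is a non-empty compact subset of the unit ball of $\mathbb R^d$. It may depend on the past.

(b) $|\theta_*|\le S$ for a known $S\ge1$.

(c) $|\eta_t|\le1$, and $\eta_t$ has mean zero given $x_t$ and everything that precedes it.

The noise variance may vary with the action and the round, and it may vanish. The regret is

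$$
R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta_*-x_t^\top\theta_*\Big).
$$

Our learners select a random parameter $\theta_t$ and play $x_t\in\arg\max_{x\in\mathcal A_t}x^\top\theta_t$. Let $\mathcal H_t$ contain everything that precedes the selection of $\theta_t$, including $\mathcal A_t$, and put $V_t=\lambda I+p\sum_{i<t}x_ix_i^\top$. The following is a second-moment version of the reduction in [AL17].

**Lemma 2.2.** *Let Assumption 2.1 hold, $\lambda\ge1$ and $0<p\le1$. Suppose that for each $t$ there is an event in $\mathcal H_t$, of probability at least $1-\delta$, on which*

$$
\mathbb P\big(x^\top\theta_t\ge x^\top\theta_*\mid\mathcal H_t\big)\ge q\ \text{ for all }x\in\mathbb R^d,
\qquad
\mathbb E\big[\|\theta_t-\theta_*\|_{V_t}^2\mid\mathcal H_t\big]\le\beta^2 .
$$

*Then $\mathbb E R_T\le(3\beta/q)\sqrt{2dLT/p}+2ST\delta$.*

### 2.2 Fresh and Persistent Weights

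A *bootstrap fit* with parameters $(p,\lambda,\kappa)$ is the estimate (1) with independent $w_i\sim\mathrm{Poisson}(p)$ and $\xi\sim N(0,\kappa^2I)$. The choice $p=1$ is the usual online bootstrap [OR01]. We study two algorithms.

- **Fresh weights.** In every round, $\theta_t$ is a newly drawn bootstrap fit to the history.
- **Persistent weights.** Each of $M$ members draws its prior $\xi^j$ once. After $y_t$ is observed, each member draws an independent weight $w_t^j$ for this observation and keeps it. In every round, $\theta_t$ is the fit (1) of a uniformly chosen member.

For a data set with $n$ observations, define

$$
V_w=\lambda I+\sum_{i\le n}w_ix_ix_i^\top,\qquad
V=\lambda I+p\sum_{i\le n}x_ix_i^\top,\qquad
\Omega=p\sum_{i\le n}\eta_i^2x_ix_i^\top .
$$

The normal equations give

$$
\theta(w,\xi)-\theta_*=\zeta_w+\lambda V_w^{-1}(\xi-\theta_*),
\qquad
\zeta_w=V_w^{-1}\sum_{i\le n}w_i\eta_ix_i. \tag{2}
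$$

As in the moment calculations for randomly weighted least squares in [CM25], the mean of the weights determines the effective Gram matrix $V$, while their covariance acts through the residuals. Here, $\sum_iw_i\eta_ix_i$ has covariance $\Omega$ for fixed data.

Two features of (2) make optimism hard to establish. First, $\Omega$ can be much smaller than $V$, so errors must be compared with the actual spread of the fit in each direction. Second, the resample may contain only polylogarithmically many points per dimension, and then the error from replacing $V_w$ by $V$ can exceed the spread of the linearized fit.

## 3 Regret Analysis for Sparse Resampling

### 3.1 Balanced Data and Optimism

We first isolate a deterministic property of the history. Let $\chi(a)=\max\{-1,\min\{1,a\}\}$, with the convention $0^0=1$.

**Definition 3.1.** Data $(x_i,\eta_i)_{i\le n}$ are *$\varepsilon$-balanced* if

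$$
\Big|\,p\sum_{i\le n}\eta_i\,(v^\top x_i)\,\cos(g^\top x_i)\,\chi\big((v^\top x_i)(z^\top x_i)\big)^j\Big|
\le\varepsilon\,\big(\|v\|_\Omega+1\big)
$$

for all vectors with $|v|=1$ and $|g|,|z|\le e^L$, and all integers $0\le j\le2L$.

For $g=0$ and $j=0$, this says that the mean of $\sum_iw_i\eta_iv^\top x_i$ is small compared with one plus its standard deviation. The remaining test functions account for the random Gram matrix. They have only $O(d)$ parameters, so balance holds once $p$ is of order $1/d$. We state this for a family of noise sequences, as needed in Section 3.3.

**Lemma 3.2.** *Let $\varepsilon\in(0,1]$ and $|x_t|\le1$ for all $t$. Let $(\eta^f)_{f\in\mathcal F}$ be noise sequences that each satisfy Assumption 2.1(c). Suppose that a deterministic set of at most $e^K$ indices contains, for every $f$, an index $f'$ with $\max_t|\eta^f_t-\eta_t^{f'}|\le1/T$. If $p\le c\,\varepsilon^2/(dL+K)$, then with probability at least $1-e^{-3L}$ the data $(x_i,\eta_i^f)_{i\le n}$ are $\varepsilon$-balanced for all $f\in\mathcal F$ and $n\le T$.*

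The next theorem is the main technical result. Its only randomness is that of $(w,\xi)$.

**Theorem 3.3.** *There are absolute constants $\varepsilon_0,q_0,C_0>0$ with the following property. Fix $\varepsilon_0$-balanced data with $n\le T$, $|x_i|\le1$ and $|\eta_i|\le1$. Let $\theta$ be a bootstrap fit with $p\le1$, $\lambda\ge C_0L^2$ and $\kappa\ge\max\{1,|\theta_*|\}$. Then*

*(a) $\mathbb P(x^\top\theta\ge x^\top\theta_*)\ge q_0$ for every $x\in\mathbb R^d$;*

*(b) $\mathbb E\|\theta-\theta_*\|_V^2\le C\lambda\kappa^2d$.*

The proof does not linearize in the weights. It expresses the moments of $x^\top\zeta_w$ through the effect of adding one copy of an observation. The resulting identities contain the leverages $x_i^\top V_w^{-1}x_i$, and a union bound over the matrices $V_w^{-1}$ would involve $d^2$ parameters. However, the leverages only appear through negative powers of $1+x_i^\top V_w^{-1}x_i$, and these are mixtures of the cosines in Definition 3.1.

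### 3.2 Regret in Linear Bandits

In this subsection, $L=\lceil\log(8dT)\rceil$.

**Theorem 3.4.** *Under Assumption 2.1, the algorithm with fresh weights and parameters $p=c/(dL)$, $\lambda=C_0L^2$, $\kappa=S$ satisfies, for a suitable $c$,*

$$
\mathbb E R_T\le C\,S\,d^{3/2}L^2\sqrt T .
$$

Rescaled to have mean one, the weights have variance $1/p\approx dL$. Sparse resampling therefore plays the role of the variance inflation in linear Thompson sampling, while all weights stay non-negative and all rewards stay unchanged.

Theorem 3.3 does not apply to persistent weights, since these influence which data are collected. A separate martingale argument covers this case at the price of a larger penalty.

**Theorem 3.5.** *Under Assumption 2.1, the algorithm with persistent weights and parameters $M=\lceil C_1dL\rceil$, $p=c/(dL)$, $\lambda=C_2(dL)^2$, $\kappa=S$ satisfies, for suitable absolute constants $c,C_1,C_2$,*

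$$
\mathbb E R_T\le C\,S\,(dL)^{5/2}\sqrt T .
$$

On average, each observation enters at most $pM=O(1)$ members. A round thus requires $O(1)$ expected rank-one updates and one linear maximization over $\mathcal A_t$.

### 3.3 Regret in Linear Markov Decision Processes

Consider $T$ episodes of a Markov decision process with horizon $H$, finitely many actions, rewards $r_h\in[0,1]$, and known features $|\phi(s,a)|\le1$. We assume that for every stage $h$ and every measurable $f$ with values in $[0,H-1]$, there is a vector $\theta_h^f$ such that

$$
\mathbb E\big[r_h+f(s_{h+1})\mid s_h=s,\ a_h=a\big]=\phi(s,a)^\top\theta_h^f,
\qquad|\theta_h^f|\le HS, \tag{3}
$$

where $S\ge1$ is known. The linear MDPs of [JYWJ20] satisfy this with $S=\sqrt d$.

At the start of an episode, after the initial state is revealed, set $f_{H+1}=0$ and proceed for $h=H,\dots,1$. Draw $M$ independent bootstrap fits $\theta_h^1,\dots,\theta_h^M$ to the past stage-$h$ transitions, with covariates $\phi(s_h,a_h)$ and responses $r_h+f_{h+1}(s_{h+1})$. Let $Q_h(s,a)$ be $\max_m\phi(s,a)^\top\theta_h^m$, clipped to $[0,H-h+1]$, and put $f_h(s)=\max_aQ_h(s,a)$. The learner then acts greedily with respect to $Q_1,\dots,Q_H$. The regret $R_T$ is the sum over episodes of the optimal value minus the value of this greedy policy.

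**Theorem 3.6.** *Assume (3) and let $L=\lceil\log(8dHST)\rceil$. With $M=\lceil2L/q_0\rceil$, $p=c/(dL^2)$, $\lambda=C_0L^2$ and $\kappa=HS$, for a suitable $c$,*

$$
\mathbb E R_T\le C\,S\,d^{3/2}H^2L^3\sqrt T .
$$

The bound does not depend on the number of states or actions. For $S=\sqrt d$, it exceeds the bound of [ICN+21] for additive Gaussian noise by a factor of $\sqrt d$, up to logarithms.

## 4 Failure of Dense Resampling

The preceding results use a small fraction of the history in each fit. One might hope to keep the ordinary bootstrap and compensate with a stronger prior. The next theorem rules this out.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $T\ge1000\,d^6$ and $C\log(T)/d\le p\le1$. For all $\lambda>0$ and $\kappa\ge0$, there is an environment satisfying Assumption 2.1 with $S=1$ in which*

$$
\mathbb E R_T\ge c\,T^{2/3}.
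$$

*If $\lambda\kappa\le T^{1/3}$, then even $\mathbb E R_T\ge c\,T/(1+\lambda\kappa)$. Both claims hold for fresh weights, and for persistent weights with any ensemble size.*

A strong prior is slow to forget when the actions have small norm. Under a weak prior, the estimation error in a suitable direction amounts to about $\sqrt{pd}$ bootstrap standard deviations, so a good action is never tried. This second mechanism is analogous to the failure of uninflated Thompson sampling in [HB20].

When $T$ is a sufficiently large fixed power of $d$, Theorems 3.4 and 4.1 determine the largest resampling rate that permits the regret rate of Theorem 3.4. It lies between $c/(d\log T)$ and $C\log(T)/d$.

## 5 Discussion and Outlook

Bootstrap resampling with a random prior explores efficiently under linear function approximation, provided that the resample is thin enough. Several limitations remain.

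Like Thompson sampling, the bound in Theorem 3.4 is a factor $\sqrt d$ above the minimax rate. Theorem 3.5 loses another factor $d$ because its proof linearizes in the weights, and we do not know whether this loss is real. The absolute constants are far too large to guide tuning. The lower bound uses action sets that depend on past rewards, so the ordinary bootstrap might still succeed on a fixed action set.

The proof of Theorem 3.3 uses an identity that is specific to Poisson weights. Bernoulli masks and the Bayesian bootstrap would require further work. Finally, Theorem 3.6 maximizes over logarithmically many fresh fits at every stage. Analyzing an agent that follows one persistent member for a whole episode would bring the theory closer to [OBPV16, OAC18].

## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 2.2

Since $p\|x_t\|^2_{V_t^{-1}}\le1$ and $a\le2\log(1+a)$ on $[0,1]$, the usual potential argument [APS11] gives

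$$
\sum_{t=1}^T\|x_t\|_{V_t^{-1}}^2\le\frac2p\log\frac{\det V_{T+1}}{\det V_1}\le\frac{2dL}{p}. \tag{4}
$$

Fix $t$, condition on $\mathcal H_t$, and suppose that the event in the lemma holds. Put $J(\theta)=\max_{x\in\mathcal A_t}x^\top\theta$ and $\ell_t^2=\mathbb E[\|x_t\|^2_{V_t^{-1}}\mid\mathcal H_t]$. The regret of the round is

$$
\big(J(\theta_*)-J(\theta_t)\big)+x_t^\top(\theta_t-\theta_*).
$$

By Cauchy–Schwarz, the second term has conditional mean at most $\beta\ell_t$.

Let $(\theta',x')$ be a conditionally independent copy of $(\theta_t,x_t)$. The hypothesis, applied to an optimal action, gives $J(\theta')\ge J(\theta_*)$ with conditional probability at least $q$. Moreover,

$$
\mathbf 1\{J(\theta')\ge J(\theta_*)\}\,\big(J(\theta_*)-J(\theta_t)\big)_+
\le\big(J(\theta')-J(\theta_t)\big)_+
\le\|x'\|_{V_t^{-1}}\,\|\theta'-\theta_t\|_{V_t}.
$$

The two factors on the left are conditionally independent. Hence the first term of the regret has conditional mean at most $2\beta\ell_t/q$.

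Outside the event, the regret of the round is at most $2S$. Summing over $t$ and using $\mathbb E\sum_t\ell_t\le(T\,\mathbb E\sum_t\ell_t^2)^{1/2}$ with (4) proves the lemma. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3.2

Uniformly over $|x|\le1$ and $j\le2L$, the function

$$
\psi(x)=(v^\top x)\cos(g^\top x)\,\chi\big((v^\top x)(z^\top x)\big)^j
$$

is $e^{CL}$-Lipschitz in the parameters $(v,g,z)$. Hence there is a deterministic net of at most $e^{CdL}$ tuples $(v,g,z,j)$ that approximates both $\psi(x)$ and $v^\top x$ within $1/T$ on the unit ball.

Apply Lemma D.1(a) to $X_i=\eta_i^{f'}\psi(x_i)$, for every tuple in the net and each of the at most $e^K$ indices $f'$. With $D=C(dL+K)$, the total failure probability is at most $e^{-3L}$. Note that $\sum_iX_i^2\le\sum_i(\eta_i^{f'}v^\top x_i)^2$.

Passing to arbitrary parameters and an arbitrary $f$ changes the sum $\sum_iX_i$, and the square root of the latter bound, by at most $2$. Thus, for all of them and all $n\le T$,

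$$
\Big|\sum_{i\le n}\eta_i^f\psi(x_i)\Big|\le3\sqrt D\,\Big(\sum_{i\le n}(\eta_i^fv^\top x_i)^2\Big)^{1/2}+12D .
$$

After multiplication by $p$, the right-hand side equals $3\sqrt{pD}\,\|v\|_\Omega+12pD$. This is at most $\varepsilon(\|v\|_\Omega+1)$ when $pD\le\varepsilon^2/12$. ∎

### B.2 Proof of Theorem 3.3

Write $\varepsilon=\varepsilon_0\le1$. The constants $c$ and $C$ below depend on neither $\varepsilon$ nor $C_0$. We first choose $\varepsilon$ small enough for Step 5, and then $C_0$ large in terms of $\varepsilon$.

**Step 1: Preliminaries.** Let $n_w=\sum_iw_i$ and

$$
\mathcal G=\{V\preceq2V_w,\ n_w\le\lambda T\}.
$$

Lemma D.3 and the bound $\mathbb Ee^{n_w}\le e^{2T}$ give

$$
\mathbb P(\mathcal G^c)\le de^{-\lambda/8}+e^{-\lambda/2}\le e^{-\lambda/10}. \tag{5}
$$

Put $\rho=2$ on $\mathcal G$ and $\rho=2T$ otherwise, so that $\Omega\preceq V\preceq\rho V_w$ always holds. The vector $\zeta_w$ minimizes $\sum_iw_i(\eta_i-x_i^\top\zeta)^2+\lambda|\zeta|^2$. Comparison with $\zeta=0$ shows that $|\zeta_w|^2\le n_w/\lambda$.

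For $0<|x|\le1$, define

$$
N=x^\top\zeta_w,\qquad u=V_w^{-1}x,\qquad\tau=|u|,\qquad\alpha=\|u\|_\Omega,
$$

$$
h_i=x_i^\top V_w^{-1}x_i,\qquad a_i=\frac{u^\top x_i}{1+h_i},\qquad b_i=x_i^\top\zeta_w,\qquad B=\max\{1,|b_1|,\dots,|b_n|\}.
$$

Then $\tau\le1/\lambda$, $h_i\le1/\lambda$ and $|a_i|\le\tau$.

By the Sherman–Morrison formula, increasing $w_i$ by one replaces $u^\top x_i$ by $a_i$ and $N$ by $N+a_i(\eta_i-b_i)$. Since $N=\sum_iw_i\eta_iu^\top x_i$, Lemma D.2(a) yields, for every integer $k\ge0$,

$$
\mathbb EN^{k+1}=\mathbb E\Big[p\sum_i\eta_ia_i\,\big(N-a_ib_i+a_i\eta_i\big)^k\Big]. \tag{6}
$$

**Step 2: Terms that are linear in the noise.** Let $\gamma=2\varepsilon(\alpha+\tau)+T\tau\mathbf 1_{\mathcal G^c}$. We claim that, for every $w$ and $0\le j\le2L$,

$$
\Big|p\sum_i\eta_ia_i(a_ib_i)^j\Big|\le\gamma\,(\tau B)^j. \tag{7}
$$

Outside $\mathcal G$, this follows by bounding each summand separately.

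On $\mathcal G$, put $v=u/\tau$ and $z=\zeta_w/B$. Then $|z|\le\sqrt T\le e^L$ and $|(v^\top x_i)(z^\top x_i)|\le1$. Keeping $w$ fixed, let $\Gamma\sim\mathrm{Gamma}(j+1,1)$ and, given $\Gamma$, let $g\sim N(0,2\Gamma V_w^{-1})$. Then

$$
\mathbb E_g\cos(g^\top x_i)=\mathbb E\,e^{-\Gamma h_i}=(1+h_i)^{-(j+1)} .
$$

Consequently,

$$
p\sum_i\eta_ia_i(a_ib_i)^j
=\tau(\tau B)^j\ \mathbb E_g\Big[p\sum_i\eta_i(v^\top x_i)\cos(g^\top x_i)\,\chi\big((v^\top x_i)(z^\top x_i)\big)^j\Big].
$$

The expression in brackets has modulus at most $\varepsilon(\alpha/\tau+1)$ if $|g|\le e^L$, and at most $T$ in any case. Since $\mathbb E_g|g|^2\le2(j+1)d/\lambda\le\varepsilon d$, Markov's inequality gives $T\,\mathbb P_g(|g|>e^L)\le\varepsilon$. This proves (7).

Put $U=|N|+2\tau B$. The binomial theorem and (7) imply

$$
\Big|p\sum_i\eta_ia_i(N-a_ib_i)^k\Big|\le\gamma U^k,\qquad0\le k\le2L. \tag{8}
$$

By the mean value theorem, adding $a_i\eta_i$ inside the $k$-th power changes it by at most $k|a_i\eta_i|U^{k-1}$. As $p\sum_i\eta_i^2a_i^2\le\alpha^2$, identity (6) gives

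$$
\big|\mathbb EN^{k+1}\big|\le\mathbb E\big[\gamma U^k+k\,\alpha^2U^{k-1}\big],\qquad0\le k\le2L. \tag{9}
$$

**Step 3: The fitted noise is bounded.** Let $r=2L$ and $m=\sup_{|x|\le1}\|x^\top\zeta_w\|_r$, which is finite by Step 1. Since $B^r\le1+\sum_i|b_i|^r$ and $T+1\le e^L$, we have $\|B\|_r\le2\max\{1,m\}$.

On $\mathcal G$ we have $\alpha^2\le2u^\top V_wu\le2/\lambda$, and $\alpha^2\le T$ holds everywhere. By (5), $T\,\mathbb P(\mathcal G^c)^{1/r}\le e^{-C_0L/40}$. For large $C_0$, it follows that $r\|\alpha\|_r^2\le1/8$ and $\|\gamma\|_r\le1/8$, uniformly in $x$.

Suppose that $m\ge1$. Then $\|U\|_r\le m(1+4/\lambda)$, and $(1+4/\lambda)^r\le2$. Apply (9) with $k=r-1$, use Hölder's inequality, and take the supremum over $x$. This gives

$$
m^r\le\tfrac14m^{r-1}+\tfrac14m^{r-2}\le\tfrac12m^r,
$$

a contradiction. Hence $m<1$ and

$$
\|B\|_{2L}\le2. \tag{10}
$$

**Step 4: The spread of the fit concentrates.** Claim (a) is trivial for $x=0$ and invariant under positive scaling, so assume $|x|=1$ from now on. Put

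$$
G=\Omega+\lambda^2\kappa^2I,\qquad\sigma^2=u^\top Gu=\alpha^2+\lambda^2\kappa^2\tau^2,\qquad\bar\sigma^2=\mathbb E\sigma^2 .
$$

We always have $\sigma^2\le2T\kappa^2$. On $\mathcal G$, we have $\tau\ge1/(\lambda+n_w)$ and hence $\sigma\ge\kappa/(2T)$. Thus $\bar\sigma^2\ge\kappa^2/(8T^2)$, and

$$
\sigma\le e^{2L}\bar\sigma\quad\text{for every }w. \tag{11}
$$

Increasing $w_i$ by one, or decreasing a positive $w_i$ by one, changes $u$ by $\mp(1\pm h_i)^{-1}(u^\top x_i)V_w^{-1}x_i$. The scalar coefficient has modulus at most $2\tau$. By convexity of $u\mapsto u^\top Gu$, either operation *decreases* $\sigma^2$ by at most $4\tau\,|u^\top GV_w^{-1}x_i|$. Lemma D.2(b) therefore gives

$$
\operatorname{Var}(\sigma^2)
\le16\,\mathbb E\Big[\tau^2\sum_i(p+w_i)\big(u^\top GV_w^{-1}x_i\big)^2\Big]
\le16\,\mathbb E\big[\tau^2(\rho+1)\,u^\top GV_w^{-1}Gu\big].
$$

From $G\preceq(\rho+\lambda\kappa^2)V_w$ we obtain $GV_w^{-1}G\preceq(\rho+\lambda\kappa^2)G$. Together with $\tau^2\le\sigma^2/(\lambda\kappa)^2$, this yields

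$$
\operatorname{Var}(\sigma^2)\le\frac{64}\lambda\,\mathbb E[\rho^2\sigma^4].
$$

By (5) and (11), $\mathbb E[\rho^2\sigma^4]\le4\,\mathbb E\sigma^4+e^{10L-\lambda/10}\bar\sigma^4\le5\,\mathbb E\sigma^4$. For $\lambda\ge640$, we conclude that

$$
\mathbb E\sigma^4\le2\bar\sigma^4. \tag{12}
$$

**Step 5: Proof of (a).** Since $\alpha\le\sigma$ and $\tau\le\sigma/\lambda$, the bounds (5), (11) and (12) give $\|\gamma\|_4\le6\varepsilon\bar\sigma$ for large $C_0$. Splitting according to whether $B\le\lambda$, and using (10), we also get

$$
\mathbb E(\tau B)^4\le\mathbb E\sigma^4+e^{8L}\bar\sigma^4\,\mathbb E(B/\lambda)^{2L}\le3\bar\sigma^4 .
$$

Hence $\|U\|_4\le\|N\|_4+4\bar\sigma$.

Taking $k=0$ in (9) gives $|\mathbb EN|\le6\varepsilon\bar\sigma$. Taking $k=3$ and applying Hölder's inequality gives

$$
\|N\|_4^4\le6\bar\sigma\,(\|N\|_4+4\bar\sigma)^3+5\bar\sigma^2(\|N\|_4+4\bar\sigma)^2,
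$$

so $\|N\|_4\le C\bar\sigma$. Taking $k=1$ in (6) and (8) gives the lower bound

$$
\mathbb EN^2\ge\mathbb E\Big[p\sum_i\eta_i^2a_i^2\Big]-\mathbb E[\gamma U]\ge\tfrac14\,\mathbb E\alpha^2-C\varepsilon\bar\sigma^2 .
$$

Let $\mathbb P'$ be the law under which $\xi\sim N(\theta_*,\kappa^2I)$, still independent of $w$. By (2),

$$
Z:=x^\top(\theta-\theta_*)=N+\lambda u^\top(\xi-\theta_*).
$$

Under $\mathbb P'$ and given $w$, the last term is centered Gaussian with variance $\lambda^2\kappa^2\tau^2$. For small $\varepsilon$, it follows that

$$
|\mathbb E'Z|\le6\varepsilon\bar\sigma,\qquad\mathbb E'Z^2\ge\bar\sigma^2/8,\qquad\mathbb E'Z^4\le C\bar\sigma^4 .
$$

Hölder's inequality gives $\mathbb E'|Z|\ge(\mathbb E'Z^2)^{3/2}(\mathbb E'Z^4)^{-1/2}\ge c\bar\sigma$. For small $\varepsilon$, we obtain $\mathbb E'Z_+=(\mathbb E'|Z|+\mathbb E'Z)/2\ge c\bar\sigma$, and therefore

$$
\mathbb P'(Z>0)\ge\frac{(\mathbb E'Z_+)^2}{\mathbb E'Z^2}\ge c .
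$$

Finally, $\mathbb E(\mathrm d\mathbb P'/\mathrm d\mathbb P)^2=e^{|\theta_*|^2/\kappa^2}\le e$. By Cauchy–Schwarz, $\mathbb P(Z>0)\ge\mathbb P'(Z>0)^2/e$, which proves (a).

**Step 6: Proof of (b).** Let $A_w=\sum_iw_i\eta_ix_i$. By (2) and $V\preceq\rho V_w$,

$$
\|\theta-\theta_*\|_V\le\rho\,\|A_w\|_{V^{-1}}+\rho\sqrt\lambda\,|\xi-\theta_*| .
$$

Balance with $g=0$ and $j=0$ gives $|v^\top\mathbb EA_w|\le2\|v\|_V$ for all $v$, so $\|\mathbb EA_w\|_{V^{-1}}\le2$. Since $A_w$ has covariance $\Omega\preceq V$, we obtain $\mathbb E\|A_w\|_{V^{-1}}^2\le4+d$.

Outside $\mathcal G$, we have $\rho^2\|A_w\|^2_{V^{-1}}\le4T^2n_w^2$. By Cauchy–Schwarz and (5), this contributes at most $CT^4e^{-\lambda/20}\le C$ to the expectation. Lastly, $\rho$ is independent of $\xi$, $\mathbb E\rho^2\le5$, and $\mathbb E|\xi-\theta_*|^2\le\kappa^2(d+1)$. Combining these bounds proves (b). ∎

### B.3 Proof of Theorem 3.4

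By Lemma 3.2 with $K=0$, the history before round $t$ is $\varepsilon_0$-balanced with probability at least $1-e^{-3L}$. This event belongs to $\mathcal H_t$. On it, Theorem 3.3 verifies the hypotheses of Lemma 2.2 with $q=q_0$ and $\beta=CSL\sqrt d$. The claim follows from $\sqrt{2dLT/p}\le CdL\sqrt T$. ∎

### B.4 Proof of Theorem 3.5

Put $D=dL+\log M$. We choose $C_1$ in Step 2, after which $D\le CdL$, and we choose $C_2$ last. In particular, we may assume $\lambda\ge\max\{D,36\}$. For the first $n$ observations, let $V^j$ and $\theta^j$ be the weighted Gram matrix and the fit of member $j$. The matrices $V$ and $\Omega$ are those of Section 2.2.

**Step 1: Deviation bounds.** By Lemma 3.2, the data are $\frac12$-balanced for all $n\le T$, except with probability $e^{-3L}$.

For every member, apply Lemma D.1(b), with $CD$ in place of $D$, to the coefficients

$$
c_i=1,\qquad c_i=(v^\top x_i)(z^\top x_i),\qquad c_i=\eta_i\,z^\top x_i,
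$$

where $v$ and $z$ range over a $(1/T)$-net of the unit sphere. The first choice gives $\sum_i|w_i^j-p|\le CDT$, so passing from the net to the sphere costs at most $CD$. For the other two choices, $p\sum_ic_i^2\le\|z\|_V^2$. Moreover, $D\le\sqrt D\,\|z\|_V$ for unit $z$.

We combine these bounds with the Gaussian tail bound for $|\xi^j|$. With probability at least $1-e^{-L}$, for all $j$, $n\le T$ and $v,z\in\mathbb R^d$,

$$
|v^\top(V^j-V)z|\le C\sqrt D\,|v|\,\|z\|_V,\qquad
\Big\|\sum_{i\le n}(w_i^j-p)\eta_ix_i\Big\|_{V^{-1}}\le C\sqrt D,\qquad
|\xi^j|\le C\kappa\sqrt D. \tag{13}
$$

Taking $v=z$ and using $|z|\le\|z\|_V/\sqrt\lambda$ shows that $V\preceq2V^j$ when $\lambda\ge CD$. As in Step 6 of Section B.2, it follows that

$$
\|\theta^j-\theta_*\|_V\le\beta:=C\kappa\sqrt{\lambda D}. \tag{14}
$$

**Step 2: Many members deviate upwards.** For a unit vector $v$, put $c_i=\eta_iv^\top x_i$ and

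$$
Y_n^j(v)=\lambda v^\top\xi^j+\sum_{i\le n}(w_i^j-p)c_i,\qquad
\sigma_n^2(v)=\lambda^2\kappa^2+p\sum_{i\le n}c_i^2 .
$$

Fix $v$ and a scale $\varsigma\in\{\lambda\kappa,2\lambda\kappa,\dots,2^L\lambda\kappa\}$. Every value $\sigma_n(v)$ lies in $[\varsigma,2\varsigma]$ for one of these scales.

Replace $c_i$ by zero from the first index with $\sigma_i>2\varsigma$ onwards. The modified $c_i$ is still known before the weights $w_i^j$ are drawn. The modification ensures that $\sigma_n\le2\varsigma$ at all times, and it changes nothing at the times when this held originally.

Let $\omega=18/\varsigma\le1/2$ and define

$$
\Psi_n(\omega)=\tfrac12\omega^2\lambda^2\kappa^2+p\sum_{i\le n}\big(e^{\omega c_i}-1-\omega c_i\big),
$$

$$
E_n^j=e^{\omega Y_n^j-\Psi_n(\omega)},\qquad F_n^j=e^{2\omega Y_n^j-\Psi_n(2\omega)} .
$$

Both $E^j$ and $F^j$ are martingales with mean one. Since $a^2/3\le e^a-1-a\le a^2$ on $[-1,1]$, we have $\Psi_n(\omega)\ge\omega^2\sigma_n^2/3$ and $\Psi_n(2\omega)\le4\omega^2\sigma_n^2\le72^2$. In particular, $(E_n^j)^2\le\Lambda F_n^j$ with $\Lambda=\exp(72^2)$. For $b=1/(2\Lambda)$, the process

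$$
G_n^j=1-2bE_n^j+b^2\Lambda F_n^j\ \ge\ (1-bE_n^j)^2
$$

is therefore a non-negative martingale with mean $1-3b/2$.

If $\sigma_n\ge\varsigma$ and $Y_n^j\le5\sigma_n$, then $E_n^j\le\exp(5\omega\sigma_n-\omega^2\sigma_n^2/3)\le1/2$, because $\omega\sigma_n\ge18$. In this case $G_n^j\ge1-b$.

The priors are independent, and so are the weights that different members draw in a given round. For each fixed set $\mathcal J$ of members, $\prod_{j\in\mathcal J}G_n^j$ is thus a non-negative martingale with mean $(1-3b/2)^{|\mathcal J|}$. Ville's inequality gives

$$
\mathbb P\Big(\exists n:\ \sigma_n\in[\varsigma,2\varsigma]\ \text{ and }\ Y_n^j\le5\sigma_n\ \text{ for all }j\in\mathcal J\Big)
\le\Big(\frac{1-3b/2}{1-b}\Big)^{|\mathcal J|}\le e^{-b|\mathcal J|/2}.
$$

Choose an absolute $q\in(0,1/2]$ with $q\log(e/q)\le b/8$. At most $e^{bM/8}$ sets $\mathcal J$ omit fewer than $qM$ members, and each has size at least $M/2$. We take a union bound over these sets and over the scales. Except with probability $(L+1)e^{-bM/8}$, at every time $n\le T$ at least $qM$ members satisfy $Y_n^j(v)>5\sigma_n(v)$.

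On the event (13), both $Y_n^j$ and $\sigma_n$ are $C\lambda\kappa\sqrt{DT}$-Lipschitz in $v$, while $\sigma_n\ge\lambda\kappa$. A net of the sphere with mesh $c/\sqrt{DT}$ needs at most $e^{CD}$ points. For large $C_1$, a union bound over this net has failure probability at most $e^{-L}$. It yields

$$
\#\{j:\ Y_n^j(v)\ge3\sigma_n(v)\}\ge qM\qquad\text{for all }|v|=1\text{ and }n\le T. \tag{15}
$$

**Step 3: Optimism.** Given $x\ne0$, put $v=V^{-1}x/|V^{-1}x|$. Then $x^\top(\theta^j-\theta_*)$ has the same sign as

$$
v^\top V(\theta^j-\theta_*)
=Y_n^j(v)+p\sum_{i\le n}\eta_iv^\top x_i-\lambda v^\top\theta_*-v^\top(V^j-V)(\theta^j-\theta_*),
$$

where the identity follows from (2).

Each of the last three terms has modulus at most $\sigma_n(v)$. For the first, this follows from $\frac12$-balance, and for the second from $|\theta_*|\le\kappa$. By (13) and (14), the third is at most $CD\kappa\sqrt\lambda$, which is at most $\lambda\kappa$ for large $C_2$.

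By (15), at least $qM$ members therefore satisfy $x^\top\theta^j\ge x^\top\theta_*$. For $n=t-1$, this property and (14) are $\mathcal H_t$-measurable, and they hold with probability at least $1-3e^{-L}$. Lemma 2.2 with $\beta\le CS(dL)^{3/2}$ completes the proof. ∎

### B.5 Proof of Theorem 3.6

Fix a stage $h$. Let $\mathcal F$ consist of the functions $f_{h+1}$ that the algorithm can form from $M$ vectors of norm at most $e^{4L}$, with $\mathcal F=\{0\}$ if $h=H$. Maxima and clipping are $1$-Lipschitz, so $\mathcal F$ has a $1/(2T)$-net in the supremum norm of logarithmic size $K\le CMdL\le CdL^2$.

By (3), the variables

$$
\eta^f=\big(r_h+f(s_{h+1})-\phi(s_h,a_h)^\top\theta_h^f\big)/H,
$$

indexed by episodes, satisfy Assumption 2.1(c). They are $2$-Lipschitz in $f$. Hence Lemma 3.2 applies with $\varepsilon=\varepsilon_0$.

Let $I_{t,h}$ indicate that the stage-$h$ data in episode $t$ are $\varepsilon_0$-balanced for $f=f_{h+1}$. This indicator is determined before the stage-$h$ fits are drawn. As in Step 1 of Section B.2, every fit satisfies $|\theta|\le H\sqrt{n_w/\lambda}+|\xi|$, so $\mathbb E|\theta|^2\le4e^{2L}$. Markov's inequality and Lemma 3.2 give

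$$
\mathbb P(I_{t,h}=0)\le e^{-3L}+4Me^{-6L}.
$$

An episode has regret at most $H$, and $TH^2\le e^{2L}$. Episodes in which some $I_{t,h}$ vanishes therefore contribute at most $C$ to $\mathbb ER_T$.

Within an episode, put

$$
\Delta_h^m=\theta_h^m-\theta_h^{f_{h+1}},\qquad
\delta_h(s,a)=Q_h(s,a)-\phi(s,a)^\top\theta_h^{f_{h+1}} .
$$

The subtracted term lies in the clipping interval $[0,H-h+1]$. Writing $\phi=\phi(s,a)$, it follows that

$$
-H\,\mathbf 1\{\phi^\top\Delta_h^m<0\text{ for all }m\}\ \le\ \delta_h(s,a)\ \le\ \max_m|\phi^\top\Delta_h^m|. \tag{16}
$$

For a policy $\pi$ with value $v^\pi$, telescoping the inequality $f_h(s_h)\ge Q_h(s_h,a_h)$ gives

$$
f_1(s_1)-v^\pi(s_1)\ge\sum_h\mathbb E_\pi\,\delta_h(s_h,a_h),
$$

with equality for the greedy policy $\pi_t$. If $\pi_*$ is an optimal policy, the regret of the episode is thus at most $\sum_h(\mathbb E_{\pi_t}\delta_h-\mathbb E_{\pi_*}\delta_h)$.

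On $\{I_{t,h}=1\}$, Theorem 3.3 applies to each stage-$h$ fit after dividing the responses and the prior by $H$. The law of $(s_h,a_h)$ under $\pi_*$ does not depend on the fits. By (16) and Theorem 3.3(a), the terms involving $\pi_*$ contribute at most $TH^2(1-q_0)^M\le1$ in total.

Let $\phi_{t,h}$ be the feature visited at stage $h$ of episode $t$, and put $V_{t,h}=\lambda I+p\sum_{i<t}\phi_{i,h}\phi_{i,h}^\top$. By (16), Cauchy–Schwarz, Theorem 3.3(b) and (4), the terms involving $\pi_t$ contribute at most

$$
\sum_{t,h}\mathbb E\Big[I_{t,h}\,\|\phi_{t,h}\|_{V_{t,h}^{-1}}\max_m\|\Delta_h^m\|_{V_{t,h}}\Big]
\le H\cdot CHS\sqrt{M\lambda d}\cdot\sqrt{2dLT/p}.
$$

Inserting the parameter values proves the theorem. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.1

Put $\nu=\lambda\kappa$, and let $e_1,\dots,e_d$ be the standard basis.

**Case $\nu>T^{1/3}$.** Take $\theta_*=e_1$, zero noise, and $\mathcal A_t=\{\pm T^{-1/3}e_1\}$. Whichever actions were played, the first coordinate of $\theta_t$ has the sign of $WT^{-2/3}+\lambda\xi_1$. Here $W\sim\mathrm{Poisson}(p(t-1))$ and $\lambda\xi_1\sim N(0,\nu^2)$ are independent, for both algorithms.

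By Markov's inequality, $WT^{-2/3}\le2\nu$ with probability at least $1/2$. Also, $\lambda\xi_1<-2\nu$ with probability at least $0.02$. The wrong action is thus played with probability at least $0.01$ in every round, and $\mathbb ER_T\ge0.02\,T^{2/3}$.

**Case $\nu\le T^{1/3}$.** Let $n=\lceil d(1+\nu)^2\rceil$. Then $nd\le5d^2T^{2/3}\le T/2$ and $pn\ge C(1+\nu)^2\log T$. Let every coordinate of $\theta_*$ equal $1/(4\sqrt n)$, so that $|\theta_*|\le1$. The noise variables are independent uniform signs.

During the first $nd$ rounds, offer each singleton $\{e_k\}$ exactly $n$ times. Let $\mathcal K$ be the set of coordinates whose noise variables sum to at most $-\sqrt n/2$. By the Paley–Zygmund inequality and symmetry, each coordinate belongs to $\mathcal K$ with probability at least $3/32$. Hence $|\mathcal K|\ge d/20$ with probability at least $3/32-1/20>0.04$. Condition on rewards for which this holds. They are independent of all weights and priors.

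In every remaining round, offer $\{0,x\}$ with $x=d^{-1/2}\sum_{k\in\mathcal K}e_k$. Then

$$
x^\top\theta_*\ge\frac1{80}\sqrt{d/n}\ge\frac c{1+\nu}.
$$

Playing $0$ has no effect on any fit. It therefore suffices to show that a bootstrap fit $\theta$ to the first $nd$ observations satisfies

$$
\mathbb P(x^\top\theta\ge0)\le2T^{-2}. \tag{17}
$$

Indeed, a union bound over the rounds then shows, for both algorithms, that $x$ is never played with probability at least $1-2/T$.

The coordinates of the fit are

$$
\theta_k=\frac{Y_{k,1}+\dots+Y_{k,W_k}+\lambda\xi_k}{\lambda+W_k},
$$

where $W_k\sim\mathrm{Poisson}(pn)$ and the $Y_{k,l}$ are independent uniform draws from the rewards of $e_k$. For $k\in\mathcal K$, these draws have mean at most $-1/(4\sqrt n)$ and lie in an interval of length $2$.

Except with probability $2de^{-pn/8}\le T^{-2}$, all $W_k$ lie in $[pn/2,2pn]$. Condition on such values. By Hoeffding's lemma and $\nu^2\le pn$, the sum $\sum_{k\in\mathcal K}\theta_k$ is sub-Gaussian, with

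$$
\text{mean}\le-\frac{|\mathcal K|\,p\sqrt n}{16(\lambda+pn)},\qquad
\text{variance proxy}\le\frac{12\,|\mathcal K|\,pn}{(\lambda+pn)^2}.
$$

It is non-negative with probability at most $\exp(-|\mathcal K|p/6144)$, which is at most $T^{-2}$ when $pd\ge C\log T$. This proves (17). Hence $\mathbb ER_T\ge cT/(1+\nu)\ge cT^{2/3}/2$. ∎

## Appendix D: Auxiliary Results

### D.1 Martingale Concentration

We use Ville's inequality: a non-negative supermartingale with initial mean $\mu$ ever reaches a level $a>0$ with probability at most $\mu/a$. The following Bernstein-type bounds are standard consequences.

**Lemma D.1.** *Let $D\ge1$, and let $(Z_n,A_n)_{n\le T}$ be one of the following pairs.*

*(a) $Z_n=\sum_{i\le n}X_i$ and $A_n=\sum_{i\le n}X_i^2$, for martingale differences with $|X_i|\le1$.*

*(b) $Z_n=\sum_{i\le n}(w_i-p)c_i$ and $A_n=p\sum_{i\le n}c_i^2$, where $p\le1$, $|c_i|\le1$, and $w_i$ is $\mathrm{Poisson}(p)$ given $c_i$ and the past.*

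*With probability at least $1-2Le^{-D}$, we have $|Z_n|\le3\sqrt{DA_n}+4D$ for all $n\le T$.*

*Proof.* For $0<\omega\le1/2$, the processes $\exp(\pm\omega Z_n-\omega^2A_n)$ are supermartingales. In case (a) this follows from $e^{a-a^2}\le1+a$, and in case (b) from $e^a-1-a\le a^2$, both valid for $|a|\le1/2$.

By Ville's inequality, with the stated probability, $|Z_n|\le\omega A_n+D/\omega$ for all $n$ and all $\omega\in\{2^{-1},\dots,2^{-L}\}$. Since $A_n\le T$, this grid contains a point of $[\omega_*/2,\omega_*]$, where $\omega_*=\min\{1/2,\sqrt{D/A_n}\}$. Inserting that point gives the claim. ∎

### D.2 Facts about Poisson Weights

Let $w$ have independent $\mathrm{Poisson}(p)$ coordinates. Write $w^{i+}$ and $w^{i-}$ for $w$ with its $i$-th coordinate increased or decreased by one.

**Lemma D.2.** *For every function $F$ of polynomial growth,*

*(a) $\mathbb E[w_iF(w)]=p\,\mathbb EF(w^{i+})$;*

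*(b) $\operatorname{Var}F\le\sum_i\mathbb E\big[p\,(F(w)-F(w^{i+}))_+^2+w_i\,(F(w)-F(w^{i-}))_+^2\big]$.*

*Proof.* Part (a) is the Mecke or Chen–Stein identity, which follows from $k\,\mathbb P(w_i=k)=p\,\mathbb P(w_i=k-1)$. The Poisson Poincaré inequality [LP17, Chapter 18] states that

$$
\operatorname{Var}F\le p\sum_i\mathbb E\big(F(w^{i+})-F(w)\big)^2 .
$$

Split each increment into its positive and negative part. Rewriting the positive part by (a) gives (b). ∎

**Lemma D.3.** *For fixed vectors $|x_i|\le1$, we have $\mathbb P(V\not\preceq2V_w)\le de^{-\lambda/8}$.*

*Proof.* The matrix Chernoff bound [Tro12, Theorem 1.1] implies the following. If a sum of independent positive semi-definite $d\times d$ matrices, each of norm at most $R$, has mean $I$, then its smallest eigenvalue is at most $1/2$ with probability at most $de^{-1/(8R)}$.

Replace each $w_i$ by a sum of $k$ independent $\mathrm{Bernoulli}(p/k)$ variables. Then $V^{-1/2}V_wV^{-1/2}$ is such a sum with $R=1/\lambda$, after splitting the deterministic term $\lambda V^{-1}\preceq I$ into $\lceil\lambda\rceil$ equal parts. As $k\to\infty$, these weights converge to Poisson weights in total variation, which proves the lemma. ∎
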